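# The Cost of Continuity in EMO-Based Trajectory Tracking for Underactuated Marine Vessels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exponential modification of orientation (EMO) is a kinematic guidance law that drives a vessel's position error to zero exponentially without ever commanding zero speed. Its course command, however, jumps on the ray ahead of the target. This paper asks what it costs to remove the jump. We consider constant-speed references and continuous, nowhere-vanishing velocity commands that depend only on range and relative bearing, and whose magnitude is $L$-Lipschitz up to an additive constant. On straight references, the best worst-case settling time from range $R$ is $(3/L)\ln R+O(1)$, three times that of the discontinuous law. If the reference may turn at any rate up to a positive bound, however small, the best settling time is of order $R$. For a given reference with bounded turn rate, a locally Lipschitz law of this class can achieve uniform global exponential convergence if and only if the reference turns persistently. Finally, a periodic shift of the measured bearing gives a Lipschitz, noise-robust, time-varying EMO for all references with a known turn-rate bound.

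## I. Introduction

Early tracking controllers for underactuated ships required an exciting reference yaw rate [4], [5], a condition later weakened in [6]. The polar coordinate approach of Li [1]–[3] dispenses with it. In that approach, the reference speed and course are modified as functions of the range and bearing to the target, and the vessel is steered to the modified values. The commanded speed must stay positive, because the polar coordinates of the velocity are singular at zero. The EMO of [1] meets this requirement and gives $p_e(t)\le p_e(0)e^{-ct}$ for the position error on every reference.

The EMO is discontinuous, since it uses the principal value of the relative bearing. At one point, an arbitrarily small position error reverses the commanded velocity. It is natural to ask whether this is a defect of one formula or a feature of every EMO. To our knowledge, the question has not been considered.

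Recent work avoids the question by using more information or accepting slower convergence. Krstić and Pettersen [7], building on [8], obtain global $\kappa$-exponential docking to a moving leader with a positive commanded speed. Their law treats the bearing as a real variable, uses the leader's turn rate, and closes at bounded speed from long range. Tracking between two positive speed bounds was studied in [9].

Topological obstructions to continuous feedback are classical [10]–[13], and they force singular points in guiding vector fields for closed paths [14]. These results decide whether stabilization is possible at all. A recent quantitative form of Brockett's condition constrains the feedback gain near the equilibrium [15]. In the present problem continuous global stabilization is possible, and the topology instead determines how fast it can be. We use the classical index argument [11] and the idea of escaping an obstruction by time-varying feedback [16].

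The contributions concern the kinematic level, at which the EMO is defined. They hold for the class of laws described in the abstract.

- On straight references, continuity costs exactly a factor of three in the leading term of the settling time. The sharp overshoot at each exponential rate up to $L$ is also found (Theorem 1).
- On references that may maneuver, however gently, the optimal settling time grows linearly with the initial range (Theorem 2).
- Uniform global exponential convergence on a given reference is possible with a locally Lipschitz law exactly when the reference turns persistently (Theorem 3). A dither of the bearing supplies the missing excitation (Theorem 4).

Section II states the problem. Section III describes the obstruction and a basic continuous law. Sections IV and V contain the main results, Section VI gives a numerical example, and Section VII concludes.

## II. Problem Statement

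### A. Guidance Model

Identify the plane with $\mathbb C$. The reference point and the vessel move according to $\dot p_d=u_{ld}e^{i\psi_{ld}}$ and $\dot p=u_le^{i\psi_l}$.

*Assumption 1.* The reference speed is a constant $u_{ld}=U>0$. The course $\psi_{ld}$ is continuous and piecewise $C^1$, with turn rate $\omega=\dot\psi_{ld}$.

The position error in the reference frame is
$$z=e^{-i\psi_{ld}}(p-p_d)=\rho e^{i\theta},\qquad \rho=p_e .$$
Thus $\theta=0$ means that the vessel is dead ahead of the target.

A modified orientation $(u^m_{ld},\psi^m_{ld})$ that depends on range and relative bearing is a map $G(z)=u_{ld}^me^{i(\psi^m_{ld}-\psi_{ld})}$. As in [1, Def. 1], we set $(u_l,\psi_l)=(u_{ld}^m,\psi_{ld}^m)$, which gives
$$\dot z=F(z)-i\omega(t)z,\qquad F=G-U. \tag{1}$$

*Definition 1.* A *forward law* is a map $G:\mathbb C\to\mathbb C\setminus\{0\}$ with $G(0)=U$. It has *gain* $L>0$ if, for some $\ell\ge0$,
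$$\big||G(z)|-|G(z')|\big|\le L|z-z'|+\ell\quad\text{for all }z,z'. \tag{2}$$
It is *regular* if $G$ is globally Lipschitz and $\inf|G|>0$.

Condition (2) restricts only the speed command, and any uniformly continuous speed command satisfies it for some $L$. Throughout, $M=2U+\ell$. Then
$$|F(z)|\le M+L|z|, \tag{3}$$
so for continuous $G$ the solutions of (1) exist for all time. They need not be unique.

*Definition 2.* The *settling time* $T(R;\omega_M)$ is the infimum of the times $T$ such that $p_e(t)\le1$ for all $t\ge T$, for every reference with $|\omega|\le\omega_M$ and every solution with $p_e(0)\le R$.

By (3), every law of gain $L$ has $T(R;0)\ge L^{-1}\ln R-O(1)$. The command $G=U-Lz$ attains this bound, but it vanishes at $z=U/L$.

### B. Singularity of the Known EMO

Let $\phi=\pi-\theta\in[-\pi,\pi]$ and $\varphi=\phi e^{-c_\psi\rho}$. The EMO of [1] is
$$G=(U+c_u\rho\cos\varphi)\,e^{i(\varphi-\phi)}. \tag{4}$$
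Under the parameter condition of [1, Lemma 1], its speed is positive and $\dot\rho\le-c\rho$ for some $c>0$.

The speed equals $c_u\rho+O(1)$, so the gain is $L=c_u$. Moreover, $\dot\rho\le-c_u\rho\cos^2\varphi\le-c_u\rho+O(1)$. Hence (4) achieves
$$T(R;\omega_M)=L^{-1}\ln R+O(1)\quad\text{for every }\omega_M. \tag{5}$$
On the ray $\theta=0$, however, the two values $\phi=\pm\pi$ give different commands. At $\rho=\ln2/c_\psi$ they are $\pm iU$.

### C. Problem Formulation

We seek the best growth of $T(R;\omega_M)$ among continuous forward laws of gain $L$. We also study estimates of the form
$$p_e(t)\le\gamma(p_e(0))\,e^{-ct}, \tag{6}$$
where $c>0$ and $\gamma$ is nondecreasing. Global exponential convergence means (6) with $\gamma$ linear. As in [1], no upper limit is placed on the speed.

## III. Waiting Curves and a Regular Law

### A. The Obstruction

For a continuous forward law of gain $L$, define the open *slow set* $S=\{z:|G(z)|<U\}$. By (2),
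$$|F(z)|\le M+L\,\mathrm{dist}(z,S). \tag{7}$$
The next lemma shows that a convergent law must leave the vessel waiting for the target along a whole curve.

*Lemma 1.* Suppose $T(R;0)<\infty$ and $1<R_1<R$. Then some path in $S$ joins the two boundary circles of the annulus $\mathcal A=\{R_1\le|z|\le R\}$ without leaving $\mathcal A$.

*Proof.* The field $F$ has no zero in $\mathcal A$, since a zero would give a constant solution. We first show that its winding number on $|z|=R$ is one.

Fix $T>T(R;0)$. Mollify $F$ to obtain smooth fields $F_k\to F$, locally uniformly and with a common linear growth bound. Let $\Phi^k_t$ be their flows. For large $k$,
$$|\Phi^k_t(z)|<R\quad\text{whenever }|z|=R,\ t\in[T,2T].$$
Otherwise, the Arzelà–Ascoli theorem would give a solution of $\dot z=F(z)$ that contradicts the choice of $T$.

In particular, no point of the circle is an equilibrium of $F_k$ or has a period at most $T$. Hence $(\Phi_t^k(z)-z)/t$, $t\in[0,T]$, is a zero-free homotopy on the circle that starts at $F_k$. At $t=T$ it is homotopic to $-z$. So $F_k$ has winding number one, and therefore so does $F$.

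Since $G$ has no zero in the disc, $Q=F/G=1-U/G$ also has winding number one, and $Q\ne0$ on $\mathcal A$. The set
$$W=\{z\in\mathcal A:\ Q(z)\in(-\infty,0]\}$$
is compact. On $W$ we have $G\in(0,U)$, so $W\subset S$.

Divide $\mathcal A$ into closed polar cells, and mark those that meet $W$. If the cells are small enough, all marked cells lie in $S$. Let $D$ consist of the disc $|z|\le R_1$ and all cells joined to it by a chain of touching marked cells. If $D$ reaches $|z|=R$, the required path exists.

Otherwise, every edge of $\partial D$ lies on an unmarked cell. Then $Q$ avoids $(-\infty,0]$ on $\partial D$, so the total change of $\arg Q$ along $\partial D$ is zero. But this change is the sum of $2\pi$ from the inner circle and zero from each cell, a contradiction. ∎

### B. A Regular Law

For $\zeta=\rho e^{i\vartheta}$, define
$$
\begin{aligned}
s(\zeta)&=\min\{L\rho,\ U/2+L\,\mathrm{dist}(\zeta,\mathbb R_+)\},\\
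h(\zeta)&=\max\{\cos\vartheta,0\}\,\mathrm{sat}(L\rho\sin\vartheta),\\
G_0(\zeta)&=U-s(\zeta)e^{i\vartheta}-ih(\zeta),
\end{aligned}\tag{8}
$$
where $\mathrm{sat}$ clips its argument to $[-U/2,U/2]$, and $G_0(0)=U$. Directly from the definitions,
$$|h|\le L\rho|\sin\vartheta|\le s,\qquad h\sin\vartheta\ge0. \tag{9}$$

*Lemma 2.* The map $G_0$ is globally Lipschitz, $|G_0|\ge U/4$, and
$$\big||G_0(\zeta)|-L\,\mathrm{dist}(\zeta,\mathbb R_+)\big|\le2U. \tag{10}$$
Hence $G_0$ is a regular forward law of gain $L$.

*Proof.* Each nonconstant term of $G_0$ is a Lipschitz function vanishing at the origin, multiplied by a periodic Lipschitz function of $\vartheta$. Such a product is Lipschitz. Estimate (10) follows from $0\le s-L\,\mathrm{dist}(\zeta,\mathbb R_+)\le U/2$ and $|h|\le U/2$.

If $s\cos\vartheta\le3U/4$, then $\mathrm{Re}\,G_0\ge U/4$. Otherwise $\cos\vartheta>0$ and $s>3U/4$, which forces $L\rho|\sin\vartheta|>U/4$. In that case
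$$|\mathrm{Im}\,G_0|=s|\sin\vartheta|+|h|\ge\tfrac U4\big(|\sin\vartheta|+\cos\vartheta\big)\ge\tfrac U4.\qquad∎$$

Every law constructed below has the form $G=G_0(e^{-i\alpha}z)$ for some bearing shift $\alpha$. With $s$ and $h$ evaluated at $\vartheta=\theta-\alpha$, equation (1) becomes
$$\dot\rho=-s\cos\alpha-h\sin\theta,\qquad \rho(\dot\theta+\omega)=s\sin\alpha-h\cos\theta. \tag{11}$$
These laws are Lipschitz in $z$, so a solution that starts with $\rho>0$ keeps $\rho>0$.

## IV. Settling Time of Continuous Laws

### A. Straight References

*Theorem 1.* Let Assumption 1 hold with $\omega=0$.

(i) Every continuous forward law of gain $L$ satisfies
$$T(R;0)\ge\frac3L\ln\Big(1+\frac{LR}{4M}\Big)-\frac1L\ln\Big(1+\frac LM\Big),\qquad R>4. \tag{12}$$
If it satisfies (6), then $\gamma(R)\ge\frac R4\big(\frac{LR}{4M}\big)^{2c/L}$ for $R>4$.

(ii) There is a regular forward law of gain $L$ for which
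$$p_e(t)\le C\,p_e(0)\min\Big\{1,\ \big(1+Lp_e(0)/U\big)^2e^{-Lt}\Big\}, \tag{13}$$
where $C$ is an absolute constant. In particular, $T(R;0)=(3/L)\ln R+O(1)$ for this law.

*Proof.* (i) We may assume $T(R;0)<\infty$, which also follows from (6). Lemma 1 gives $z_0\in S$ with $|z_0|=R/2$. Take a solution, defined for all real $t$, with $z(0)=z_0$. By (7) and Gronwall's inequality,
$$|z(t)-z_0|\le\frac ML\big(e^{L|t|}-1\big)\le\frac R4\quad\text{for }|t|\le t_1:=\frac1L\ln\Big(1+\frac{LR}{4M}\Big).$$
Restart the clock at $-t_1$. The resulting solution has $p_e(0)\le R$ and $p_e(2t_1)\ge R/4$, which gives the bound on $\gamma$. For $t\ge2t_1$, (3) yields
$$M+Lp_e(t)\ge(M+LR/4)e^{-L(t-2t_1)}=Me^{-L(t-3t_1)},$$
and (12) follows.

(ii) For $\theta\in[-\pi/2,3\pi/2]$, choose
$$\alpha(\theta)=\min\{\pi/2,\ \theta+\pi/2,\ 3\pi/2-\theta\},\qquad G(z)=G_0(e^{-i\alpha(\theta)}z).$$
The shift vanishes at both ends of the interval, so $G$ is regular. Also $\mathrm{dist}(e^{-i\alpha}z,\mathbb R_+)=\mathrm{dist}(z,i\mathbb R_+)$, so $G$ has gain $L$ by (10).

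In the lower half-plane, $\cos\vartheta\le0$. There $s=L\rho$ and $h=0$, and (11) gives
$$\dot\rho\le0,\qquad\dot\theta=L\sin\alpha,\qquad\frac d{dt}(\ln\rho+Lt)=\tan(\alpha/2)\,\dot\theta. \tag{14}$$
In the upper half-plane, $\alpha=\pi/2$ and $h=-\sin\theta\,\mathrm{sat}(L\rho\cos\theta)$. There
$$\rho\dot\theta\ge s,\qquad|\dot\rho|\le s, \tag{15}$$
and $\dot\rho>0$ only in the first quadrant.

Thus $\theta$ is nondecreasing. It cannot cross the invariant ray $\theta=3\pi/2$, so each quadrant is traversed at most once. By (15), $\ln\rho$ increases by at most $\pi/2$ in total, so $\rho\le\bar\rho:=e^{\pi/2}\rho(0)$.

Put $\epsilon=U/(2L\bar\rho)$. In the upper half-plane, $\dot\theta\ge L\min\{1,\epsilon+|\cos\theta|\}$. The time $t_+$ spent there therefore satisfies
$$Lt_+\le\pi+2\int_0^{\pi/2}\frac{d\beta}{\epsilon+\sin\beta}\le\pi+2\ln(1+1/\epsilon)+2\ln2.$$
The last step splits the numerator as $\cos\beta+(1-\cos\beta)$ and uses $\int_0^{\pi/2}\tan(\beta/2)\,d\beta=\ln2$.

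By (14), each lower quadrant adds at most $\ln2$ to $\ln\rho+Lt$. Altogether,
$$\ln\frac{\rho(t)}{\rho(0)}+Lt\le\frac{3\pi}2+4\ln2+2\ln(1+1/\epsilon).$$
Together with $\rho\le\bar\rho$, this proves (13). ∎

*Remark 1.* The factor three counts the approach to the waiting curve, the departure from it, and the final convergence. Since $\min\{1,x\}\le x^{c/L}$ for $0<c\le L$, (13) also shows that the overshoot exponent $1+2c/L$ in (i) is sharp.

*Remark 2.* An optimal law cannot treat port and starboard alike. A continuous forward law with $G(\bar z)=\overline{G(z)}$ is real and positive on the real axis. From dead ahead it closes at a speed below $U$.

### B. Maneuvering References

A turning reference rotates the waiting curve and can keep it near the vessel. The difficulty is that Lemma 1 gives no control over the shape of this curve. It may fold back at every scale, and away from it the vessel can move fast. The next lemma shows that a positive fraction of the curve can nevertheless be followed.

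*Lemma 3.* Let $K$ be a compact connected set in the $(\rho,\theta)$-plane. Let its $\rho$-projection $J$ have length $H>0$, and its $\theta$-projection $I$ have length at most $\delta>0$. Let $w:J\times I\to[M,\infty)$ be continuous, $L$-Lipschitz in $\rho$, and equal to $M$ on $K$.

Then, for each $\theta_*\in I$, there is a continuous, piecewise $C^1$ function $\Theta:J\to I$, equal to $\theta_*$ at both ends of $J$, such that
$$w(\rho,\Theta)\,|\Theta'|\le26L\delta,\qquad\int_J\frac{d\rho}{w(\rho,\Theta(\rho))}\ge\frac H{12M}. \tag{16}$$

*Proof.* Let $N=\lceil LH/M\rceil$. If $N\le3$, take $\Theta\equiv\theta_*$. This segment meets $K$, so $w\le M+LH\le4M$ on it.

Now let $N\ge4$ and $\Delta=H/N$, so that $M/2\le L\Delta\le M$. Divide $J$ at equally spaced levels $\rho_0<\dots<\rho_N$. Set $\theta_0=\theta_N=\theta_*$ and
$$\theta_j=\min\{\theta:(\rho_j,\theta)\in K\},\qquad0<j<N.$$
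For $0\le j<N$, let $I_j$ be the interval between $\theta_j$ and $\theta_{j+1}$, and put
$$\nu_j=\int_{I_j}\big(w(\rho_j,\theta)-2M\big)_+\,d\theta .$$

*Step 1: $\sum_j\nu_j\le4L\delta H$.* Fix $\theta\in I$ different from all $\theta_j$. The slice $K_\theta=\{\rho:(\rho,\theta)\in K\}$ is nonempty. Call the components of $J\setminus K_\theta$ *gaps*.

If $[\rho_j,\rho_{j+1}]$ meets $K_\theta$, then $w(\rho_j,\theta)\le2M$, and the $j$th integrand vanishes. Otherwise this interval lies in a gap, of length $g$ say, and the integrand is at most $Lg$.

Among $1\le j\le N-2$, each gap contains at most two intervals $[\rho_j,\rho_{j+1}]$ with $\theta\in I_j$. Indeed, three of them would give interior indices $j<k<l$, with levels in that gap, such that $\theta_k<\theta<\min\{\theta_j,\theta_l\}$. Consider the half-strip $(\rho_j,\rho_l)\times(-\infty,\theta)$. Its two long sides miss $K$ by the minimality of $\theta_j$ and $\theta_l$. Its short side misses $K$ because it lies in a gap. Yet it contains the point $(\rho_k,\theta_k)$ of $K$ and not the point $(\rho_j,\theta_j)$, contradicting connectedness.

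The interior indices therefore contribute at most $2LH$ at this $\theta$. The indices $0$ and $N-1$ contribute at most $LH$ each. Integrating over $I$ proves the claim.

*Step 2: selection of nodes.* We use a record argument, as in Riesz's rising sun lemma. Let
$$\sigma_k=8L\delta k\Delta-\sum_{j<k}\nu_j .$$
Then $\sigma_0=0$, $\sigma_N\ge4L\delta H$, and $\sigma_{k+1}-\sigma_k\le8L\delta\Delta$.

Start at the node $0$. From a node $k<N$, find the first $l>k$ with $\sigma_l\ge\sigma_k$. Take $l$ as the next node if $\sigma_l\le\sigma_N$, and take $N$ otherwise. Every node has $\sigma_k\le\sigma_N$, so the procedure is well defined and ends at $N$.

Each step increases $\sigma$ by an amount in $[0,8L\delta\Delta]$. There are thus at least $N/2$ steps, and at least $N/2-1\ge N/4$ interior nodes.

*Step 3: interpolation.* Let $k<l$ be consecutive nodes and $H'=\rho_l-\rho_k\ge\Delta$. Since $\sigma_l\ge\sigma_k$, we have $\sum_{k\le j<l}\nu_j\le8L\delta H'$. Define
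$$\bar w(\theta)=\max_{\rho_k\le\rho\le\rho_l}w(\rho,\theta).$$
The intervals $I_j$, $k\le j<l$, cover the interval between $\theta_k$ and $\theta_l$. On $I_j$ we have $\bar w\le(w(\rho_j,\theta)-2M)_++2M+LH'$. Using $2M\le4LH'$, we get
$$\Big|\int_{\theta_k}^{\theta_l}\bar w\,d\theta\Big|\le8L\delta H'+\delta(2M+LH')\le13L\delta H'.$$

Set $\Theta=\theta_k$ on $[\rho_k,\rho_k+\Delta/2]$. On the rest of $[\rho_k,\rho_l]$, whose length is at least $H'/2$, move from $\theta_k$ to $\theta_l$ with $\bar w(\Theta)\Theta'$ constant. This gives the first inequality in (16).

If $k$ is an interior node, then $(\rho_k,\theta_k)\in K$, so $w\le3M/2$ on the constant part. That part contributes at least $\Delta/(3M)$ to the integral. Summing over the interior nodes gives the second inequality. ∎

*Theorem 2.* Let Assumption 1 hold, let $\omega_M>0$, and put $n=\lceil120\pi\max\{1,L/\omega_M\}\rceil$.

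(i) Every continuous forward law of gain $L$ satisfies
$$T(R;\omega_M)\ge\frac{\pi R}{6n^2M}\qquad\text{for }R\ge\max\{2,\ 60M/\omega_M\}. \tag{17}$$

(ii) The regular law $G_0$ satisfies $T(R;\omega_M)\le2R/U+O(1)$.

*Proof.* Part (ii) follows from (9) and (11) with $\alpha=0$, which give $\dot\rho\le-s\le-\min\{L\rho,U/2\}$.

For (i), we may assume $T(R;0)<\infty$. Put $\delta=4\pi/n$ and $R_1=(1-\delta)R$. Then $\delta\le\min\{1,\omega_M/L\}/30$ and $R_1>1$.

Take the path of Lemma 1, with a continuous polar angle. Mark a grid of angles with spacing $2\pi/n$ through its initial angle. Cut the path whenever its angle reaches a grid value other than the one at which the current piece began. By uniform continuity there are finitely many pieces. Each begins on one of $n$ rays and stays within the angle $\delta/2$ of it.

The $\rho$-projections of the pieces cover $[R_1,R]$. So the pieces that begin on some one ray, $\theta=\theta_*$, cover a length of at least $\delta R/n$. Take a minimal subfamily of these intervals with the same union, ordered by left endpoints. Its odd members are pairwise disjoint, and so are its even members. We thus obtain pieces with disjoint $\rho$-projections of total length at least $\delta R/(2n)$.

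Apply Lemma 3 to each of these pieces that has positive radial extent, with
$$w(\rho,\theta)=M+L\,\mathrm{dist}(\rho e^{i\theta},S).$$
Set $\Theta=\theta_*$ on the rest of $[R_1,R]$. The resulting curve $z=\rho e^{i\Theta(\rho)}$ is continuous and piecewise $C^1$, and
$$\int_{R_1}^R\frac{d\rho}{w}\ge\frac{\delta R}{24nM}=\frac{\pi R}{6n^2M}. \tag{18}$$
The ray $\theta=\theta_*$ meets $S$ in the annulus, so $w\le M+3L\delta R/2$ on the curve. Since $\rho\ge R/2$, (16) gives
$$\frac w\rho+w|\Theta'|\le\frac{2M}R+29L\delta\le\omega_M. \tag{19}$$

Along the curve, write $Fe^{-i\Theta}=a(\rho)+ib(\rho)$. By (7), $|a|,|b|\le w$. Equation (1) reads $\dot\rho=a$ and $\dot\theta=b/\rho-\omega$ there.

If $a$ vanishes at some point, the constant turn rate $\omega=b/\rho$ makes that point an equilibrium. This rate is admissible by (19), so $T(R;\omega_M)=\infty$.

Otherwise $a$ has constant sign. Let $\rho(t)$ solve $\dot\rho=a(\rho)$ from one end of $[R_1,R]$ to the other, and choose the turn rate
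$$\omega(t)=\frac{b(\rho(t))}{\rho(t)}-\Theta'(\rho(t))\,a(\rho(t)).$$
It is piecewise continuous, and $|\omega|\le\omega_M$ by (19). For this reference, $\rho(t)e^{i\Theta(\rho(t))}$ solves (1). It stays in $1<|z|\le R$ for the time $\int d\rho/|a|$, which is at least the quantity in (18). ∎

*Remark 3.* By (17), an estimate (6) that holds for all references with $|\omega|\le\omega_M$ must have an exponentially growing $\gamma$. This order is attained: $G_0$ gives (6) with $c=L$ and $\gamma(R)=Re^{2LR/U}$. Thus no continuous forward law of finite gain can reproduce the estimate of [1, Lemma 1], even with a polynomial overshoot.

## V. Recovery of Exponential Convergence

Both lower bounds rely on the waiting curve staying near the vessel. Convergence is restored when the curve is kept moving.

*Lemma 4.* Let $\alpha(t)$ be continuous and piecewise $C^1$ with $|\alpha|\le\pi/8$, and put $\chi=\psi_{ld}+\alpha$. Suppose that, for some $P,\mu>0$,
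$$\int_t^{t+P}|\sin(\chi(\tau)-\chi_0)|\,d\tau\ge\mu P\quad\text{for all }t\ge0,\ \chi_0\in\mathbb R. \tag{20}$$
Then, under $G=G_0(e^{-i\alpha(t)}z)$, the error $p_e$ is nonincreasing and
$$p_e(t+P)\le e^{-cP}p_e(t),\qquad c=\frac{\mu L}{2+4LP}.$$
Consequently, $p_e(t)\le e^{\mu/4}p_e(t_0)e^{-c(t-t_0)}$ for all $t\ge t_0\ge0$.

*Proof.* Since $\theta=\vartheta+\alpha$, (9) gives $h\sin\theta\ge-s|\sin\alpha|$. Hence, by (11),
$$\dot\rho\le-(\cos\alpha-|\sin\alpha|)\,s\le-s/2 .$$
Let $E=\int_t^{t+P}(s/\rho)\,d\tau$. By (9) and (11), the angle $\vartheta+\chi=\theta+\psi_{ld}$ changes at a rate of at most $2s/\rho$. On $[t,t+P]$ it therefore stays within $2E$ of its initial value $\chi_0$. Using (9) and (20),
$$E\ge L\int_t^{t+P}|\sin\vartheta|\,d\tau\ge LP(\mu-2E).$$
Thus $E\ge2cP$, which gives the contraction over one period. The last estimate follows from $cP\le\mu/4$. ∎

### A. Excitation by the Reference

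Call a reference *persistently turning* if, for some $P,\eta>0$, the range of $\psi_{ld}$ on every time interval of length $P$ has length at least $\eta$.

*Theorem 3.* Fix a reference that satisfies Assumption 1 and has a bounded turn rate. The following are equivalent.

(a) The reference is persistently turning.

(b) For some locally Lipschitz forward law of finite gain, there are $C,c>0$ such that $p_e(t)\le Cp_e(t_0)e^{-c(t-t_0)}$ for all solutions and all $t\ge t_0\ge0$.

When (a) holds, the law in (b) can be taken to be $G_0$, for any $L>0$.

*Proof.* Assume (a), with $\eta\le\pi$ and $|\omega|\le\omega_M$. A change of variables gives
$$\omega_M\int_t^{t+P}|\sin(\psi_{ld}-\chi_0)|\,d\tau\ge\min_{x}\int_x^{x+\eta}|\sin\beta|\,d\beta>0 .$$
So Lemma 4 applies with $\alpha=0$.

Conversely, suppose that (b) holds and (a) fails. Then there are times $t_k$ such that $\eta_k(t)=\psi_{ld}(t_k+t)-\psi_{ld}(t_k)$ satisfies $|\eta_k|\le1/k$ on $[0,k]$. The variable $y(t)=e^{i\eta_k(t)}z(t_k+t)$ obeys
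$$\dot y=e^{i\eta_k}F(e^{-i\eta_k}y).$$
As $k\to\infty$, the solutions with a fixed initial value converge on bounded intervals to the unique solution of $\dot y=F(y)$. The estimate in (b) therefore holds on the straight reference. This is (6) with a linear $\gamma$, contradicting Theorem 1(i). ∎

### B. Excitation by Dither

In this subsection the reference speed may vary with time.

*Theorem 4.* Let $u_{ld}(t)\ge U$ be piecewise continuous, and let $|\omega|\le\omega_M$. Choose $L>0$ and $\Omega>0$ with $\Omega\ge32\omega_M$. For bounded measurable position noise $d(t)$, apply the command
$$G=u_{ld}(t)-U+G_0\big(e^{-i\alpha(t)}(z+d)\big),\qquad\alpha(t)=\frac\pi8\sin\Omega t. \tag{21}$$
Then the commanded speed is at least $U/4$. The speed and course commands are globally Lipschitz in the measured position, uniformly in time. Moreover,
$$p_e(t)\le1.05\,p_e(0)e^{-ct}+C\|d\|_\infty,\qquad c=\frac{L\Omega}{12\Omega+48\pi L}, \tag{22}$$
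where $C$ depends only on $L$, $U$ and $\Omega$.

*Proof.* The proof of Lemma 2 bounds either $\mathrm{Re}\,G_0$ or $|\mathrm{Im}\,G_0|$ below by $U/4$. Adding $u_{ld}-U\ge0$ preserves both bounds. The Lipschitz claims then follow from Lemma 2.

First let $d=0$. The error obeys (11), because $u_{ld}$ cancels. Take $P=2\pi/\Omega$ and pair each $\tau\in[t,t+P/2]$ with $\tau'=\tau+P/2$, so that $\alpha(\tau')=-\alpha(\tau)$. Since $|\sin x|+|\sin y|\ge|\sin(x-y)|$,
$$
\begin{aligned}
|\sin(\chi(\tau)-\chi_0)|+|\sin(\chi(\tau')-\chi_0)|&\ge|\sin2\alpha(\tau)|-\frac{\pi\omega_M}\Omega\\
&\ge\frac{|\sin\Omega\tau|}{\sqrt2}-\frac\pi{32}.
\end{aligned}
$$
The mean of the right side is $\sqrt2/\pi-\pi/32>1/3$. Hence (20) holds with $\mu=1/6$. Lemma 4 gives (22) for $d=0$, since $e^{1/24}<1.05$.

For general $d$, let $\Lambda$ be a Lipschitz constant of $G_0$. Compare the solution over one period with the noise-free solution from the same state. The term $-i\omega z$ does not affect the distance between them. By Gronwall's inequality, that distance stays below $(e^{\Lambda P}-1)\|d\|_\infty$. Hence
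$$p_e(t+P)\le e^{-cP}p_e(t)+(e^{\Lambda P}-1)\|d\|_\infty .$$
Iterating, and using the same comparison on the last incomplete period, gives (22). ∎

*Remark 4.* Without noise, the command (21) tends to the reference orientation, so it is an EMO in the sense of [1, Def. 1]. Any rate $c$ can be obtained by increasing $L$ and $\Omega$. On a straight reference, an arbitrarily slow dither already gives global exponential convergence.

## VI. Numerical Example

The following values are evaluated from the formulas above, not by simulation. We use the data of [1]: $U=10$ m/s, $L=c_u=0.2$ s⁻¹, $c_\psi=0.2$ m⁻¹ and $\omega_M=0.05$ rad/s.

At 3.47 m ahead of the target, the law (4) switches between 10 m/s to port and 10 m/s to starboard. From 200 m dead ahead on a straight reference, it reaches a 1 m error within 26.5 s, whereas the continuous law $G_0$ takes 51.1 s. With $\Omega=1.6$ rad/s, the dithered law never commands less than 2.5 m/s, and (22) guarantees the rate 0.0065 s⁻¹. The constants in (17) and (22) have not been optimized, and the lower bounds describe ranges that are large compared with $U/L$.

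## VII. Conclusion

Among time-invariant laws of finite gain that use only range and relative bearing and never command zero speed, the discontinuity of the EMO is necessary for its global exponential estimate on all references. Removing it triples the leading term of the optimal settling time on straight references, and makes that time linear in the range on maneuvering ones. Persistent turning, or a dither of the bearing, restores global exponential convergence.

These results concern the guidance kinematics, and no claim is made about the force-level loop or the sideslip dynamics. Two questions remain open: whether Theorem 2 extends to laws that also use the absolute course or the turn rate of the reference, and what its sharp constant is.
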